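# MAX-NORM CONVERGENCE OF A MULTIPLICATIVE SCHWARZ ALGORITHM FOR FINITE ELEMENT COMPLEMENTARITY PROBLEMS WITHOUT AN M-FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiplicative Schwarz algorithm, with exact local solves, for Lagrange finite element discretizations of obstacle problems with a strongly monotone, Lipschitz continuous principal part. The mesh is quasi-uniform but satisfies no angle condition, and the operator need not have a potential. Thus neither a comparison principle nor an energy is available. We consider coloured periodic decompositions whose overlap is a fixed fraction of the subdomain size $H$ and contains sufficiently many element layers. We prove that $\|x^k-x^*\|_\infty\le C\gamma^k\|x^0-x^*\|_\infty$ for every initial value. The constant $C$ and the required number of layers do not depend on the mesh size, the number of subdomains, the domain $\Omega$ or the obstacle. The factor $\gamma<1$ does not depend on the mesh size or the obstacle. For a linear principal part, possibly nonsymmetric and with measurable coefficients, one can take $\gamma=1-c(1+\operatorname{diam}\Omega/H)^{-2}$.

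2020 *Mathematics subject classification*: primary 65N55; secondary 65K15, 90C33.

*Keywords and phrases*: multiplicative Schwarz algorithm, nonlinear complementarity problem, angle condition, weak maximum principle, max-norm.

## 1. Introduction

Two notions will take the place usually held by M-matrices and M-functions. Throughout, $d\ge2$, $[v]_T=\max_Tv-\min_Tv$ and $v_\pm=\max(\pm v,0)$.

**DEFINITION 1.1.** An *elliptic network* of size $h$, with constant $\Lambda\ge1$, consists of points $z_i\in R^d$ (nodes), finite sets $T$ of nodes (cells), and bilinear forms $a_T$ on the functions on $T$, with the following properties.

1. In some grid of cubes of side $h$, every cube contains at least one and at most $\Lambda$ nodes.
2. Cells have diameter at most $\Lambda h$, and every node lies in at most $\Lambda$ cells. Two nodes in the same cube or in touching cubes are joined by a chain of at most $\Lambda$ cells.
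3. $a_T(v,v)\ge\Lambda^{-1}h^{d-2}[v]_T^2$ and $|a_T(u,v)|\le\Lambda h^{d-2}[u]_T[v]_T$.

Put $a=\sum_Ta_T$. The matrix $A$ given by $a(u,v)=\sum_i(Au)_iv_i$ is called an *elliptic matrix*. Its transpose $A^*$ is also elliptic. The off-diagonal entries may have either sign.

**DEFINITION 1.2.** A nodal function $v$ is *dissipative* on a set $U$ if, for some elliptic matrix $A$, we have $v_i(Av)_i\le0$ whenever $z_i\in U$.

Our subject is the nonlinear complementarity problem (NCP) of finding $x\in R^n$ with

$$x_i\ge\phi_i,\qquad F_i(x)\ge0,\qquad (x_i-\phi_i)F_i(x)=0\qquad(1\le i\le n),\tag{1.1}$$

where $F$ comes from an elliptic variational inequality as follows. Let $\Omega\subset R^d$ be the interior of the union of a finite conforming simplicial mesh. The elements have diameter less than $h/2$ and contain balls of radius $h/\Lambda_0$. Let $\varphi_1,\dots,\varphi_n$ be the Lagrange basis functions of a fixed degree for the nodes in $\Omega$, and let

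$$F_i(x)=\int_\Omega\mathbf a\Big(y,\sum_jx_j\nabla\varphi_j\Big)\cdot\nabla\varphi_i\,dy+\beta_i(x_i).\tag{1.2}$$

Each $\beta_i$ is continuous and nondecreasing; it represents the load and a lumped reaction term. The field $\mathbf a$ is measurable in $y$, $\mathbf a(\cdot,0)\in L^2$, and

$$(\mathbf a(y,\xi)-\mathbf a(y,\xi'))\cdot(\xi-\xi')\ge\Lambda_0^{-1}|\xi-\xi'|^2,\qquad|\mathbf a(y,\xi)-\mathbf a(y,\xi')|\le\Lambda_0|\xi-\xi'|.\tag{1.3}$$

Since $F$ is continuous and strongly monotone, (1.1) has a unique solution $x^*$.

Convergence proofs for Schwarz algorithms for such problems rest mainly on one of two structures. The first is order, used by Lions [12] for continuous problems and in [4, 19] for M-matrices. Jiang and Zeng [9] obtained a weighted max-norm bound for the NCP with an M-function lying between two M-matrices. Their finite element example uses linear elements on a nonobtuse triangulation. Obtuse angles, anisotropy and higher degree all destroy this structure in general.

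The second structure is energy. When $F$ is the gradient of a convex function, rates for the energy error are known [3, 15, 20]. For nonsymmetric linear equations, Cai and Widlund [5] treat the lower-order terms as a perturbation, with the help of a sufficiently fine coarse mesh. To our knowledge, convergence of the undamped one-level algorithm has not been proved for the general problem (1.1)–(1.3), which has neither structure.

Here we show that the max-norm theory survives without them. Consider the periodic decompositions of scale $H$ described in Section 2, and put $\ell=1+\operatorname{diam}\Omega/H$. Theorem 5.5 states that, if $H\ge Kh$, the algorithm with exact local solves satisfies

$$\|x^k-x^*\|_\infty\le C\gamma^k\|x^0-x^*\|_\infty .$$

Here $\gamma=1-e^{-C\ell}$ in general, and $\gamma=1-c\ell^{-2}$ if $\mathbf a$ is linear in $\xi$. The second factor has the order familiar from the one-level method for the Laplacian. The constants $K,C,c$ do not depend on $h,H,\Omega,\phi$ or $\beta$. In particular, a fixed number of overlapping layers suffices for any number of subdomains.

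The proof follows the gap $w-e^2$ between a weight $w$ and the squared error. This gap can be negative at individual nodes. We show that its negative part stays small compared with its positive part on every subdomain, however small both become. This prevents the constants lost in the individual solves from accumulating.

Several tools have well-known antecedents. Weak discrete maximum principles are due to Schatz [16] and Leykekhman and Li [11], and weighted energy estimates were used by Nitsche [14]. Discrete Hölder estimates under angle conditions are proved in [1, 6]. We also use the compactness method of Avellaneda and Lin [2], the div–curl argument of Murat and Tartar [13], Stampacchia's duality method [18] and Simon's absorption argument [17]. The discrete versions that we need are proved below.

The next two lemmas contain the algebraic facts on which the analysis depends.

**LEMMA 1.3.** *The Lagrange nodes can be embedded in a fixed system of nodes and cells with the following property. For $x,x'\in R^n$, let $v=x-x'$, extended by zero. There is an elliptic matrix $A$ such that $v_i(Av)_i\le0$ at every node outside $\Omega$, and at every node where both $x$ and $x'$ satisfy (1.1). The constant $\Lambda$ depends only on $d$, $\Lambda_0$ and the degree. If $\mathbf a$ is linear in $\xi$, then $A$ does not depend on $x,x'$.*

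PROOF. Take all Lagrange nodes in $\overline\Omega$, together with those centres of grid cubes which lie outside $\overline\Omega$. A cube whose centre is in $\overline\Omega$ contains an element, so property 1 holds. Call a node *fixed* if it is not in $\Omega$. As cells take the node sets of the elements, and all pairs of fixed nodes at distance at most $(2\sqrt d+1)h$. On such a pair use the form $h^{d-2}(u_i-u_j)(v_i-v_j)$.

Given two nodes in the same cube or in touching cubes, follow the segment between them from each end for as long as it stays in $\Omega$. The elements met form chains of bounded length. These chains either join, or end at fixed nodes which coincide or form a cell. This gives property 2.

If two vectors satisfy $J\cdot\xi\ge c(|J|^2+|\xi|^2)$, set

$$b=I-\frac{\xi\xi^\top}{|\xi|^2}+\frac{JJ^\top}{J\cdot\xi}\qquad(b=I\text{ if }\xi=0).\tag{1.4}$$

This matrix is symmetric and positive semidefinite, and $b\xi=J$. For $\xi\neq0$ its norm is at most $1+1/c$ and its determinant is $J\cdot\xi/|\xi|^2\ge c$. Hence it is uniformly elliptic.

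Apply (1.4) pointwise to the differences of the gradients and of the fluxes of $x$ and $x'$. In the linear case take the given coefficient as $b$ instead. The element integrals of $b\nabla u\cdot\nabla v$ have property 3, by equivalence of norms on the reference element. Moreover,

$$F_i(x)-F_i(x')=(Av)_i+\beta_i(x_i)-\beta_i(x_i').$$

If both vectors satisfy (1.1) at $i$, then $v_i(F_i(x)-F_i(x'))\le0$. The monotonicity of $\beta_i$ finishes the proof. □

**LEMMA 1.4.** *Let $\Gamma_T(v,g)=2a_T(v,gv)-a_T(v^2,g)$, with products taken nodewise. Then*

$$\big|\Gamma_T(v,g)-2(\min\nolimits_Tg)\,a_T(v,v)\big|\le3\Lambda^2[g]_T\,a_T(v,v).$$

PROOF. Put $\tilde v=v-\min_Tv$ and $\tilde g=g-\min_Tg$. Since $a_T$ vanishes on constants in either argument, the expression inside the modulus equals $2a_T(\tilde v,\tilde g\tilde v)-a_T(\tilde v^2,\tilde g)$. Its modulus is at most $3\Lambda h^{d-2}[g]_T[v]_T^2$. □

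Section 2 describes the algorithm. Section 3 proves a weak maximum principle for dissipative functions, and Section 4 studies the limits of their squares. The max-norm bound is obtained in Section 5.

## 2. Multiplicative Schwarz iteration algorithm

Fix a locally finite cover $\mathcal D$ of $R^d$ by bounded connected open Lipschitz sets, subject to the following conditions.

- No member contains another.
- Two members either intersect or have disjoint closures.
- The members are coloured $1,\dots,m$, and members of the same colour are disjoint.
- The cover and its colouring are invariant under a lattice of translations of rank $d$.

For example, take the cubes $j+(-\vartheta,1+\vartheta)^d$, where $j\in Z^d$ and $0<\vartheta<1/2$, coloured by the parities of the coordinates of $j$.

Let $O_t$ be the union of the members whose colour is $t$ modulo $m$. Choose $\sigma\in(0,1)$ with three properties:

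- every open ball of radius $2\sigma$ lies in a member;
- disjoint members are more than $2\sigma$ apart;
- for $y\notin O_t$ and $r\le1$, the ball $B(y,r)$ contains a ball of radius $\sigma r$ disjoint from $O_t$.

The subdomains are the sets $\Omega\cap HD$, $D\in\mathcal D$. They need not be aligned with the mesh.

**ALGORITHM MS.** Choose $x^0\in R^n$. For $t=1,2,\dots$, determine $x^{t/m}$ as follows.

1. If $z_i\notin HO_t$, set $x_i^{t/m}=x_i^{(t-1)/m}$.
2. Choose the remaining components so that $x^{t/m}$ satisfies (1.1) for all $i$ with $z_i\in HO_t$.

**REMARK 2.1.** Each substep is uniquely solvable, and it splits into independent subdomain problems when $H/h$ is large. The algorithm of [9] linearizes the local problems with a majorizing matrix. The two algorithms coincide when $F$ is affine and that matrix is its Jacobian.

We rescale so that $H=1$. Put $e^t=x^{t/m}-x^*$, extended by zero. By Lemma 1.3, the following hold for $s,t\ge1$.

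(E1) $e^t=e^{t-1}$ outside $O_t$, and $e^t=0$ outside $\Omega$.

(E2) $e^t$ is dissipative on $O_t$, with a matrix $A^t$.

(E3) $e^t-e^s$ is dissipative on $O_s\cap O_t$.

Only these properties will be used. They are preserved when all $e^t$ are multiplied by the same constant.

Some notation is needed. The positive constants $C,c,\alpha$ depend only on $d,\Lambda,\mathcal D$ and on any subscripts, and they may change from line to line. Balls $B_r$ within one statement are concentric. Lengths can be rescaled without changing $\Lambda$.

Divide each grid cube into sets $Q_i$ of equal volume, one for each of its nodes. We identify a nodal function $v$ with the step function equal to $v_i$ on $Q_i$. Choose a base node $z_T$ in each cell. For nodal functions write

$$\int_Uv=\sum_{z_i\in U}|Q_i|v_i,\qquad\mathcal E(v;U)=h^{d-2}\sum_{z_T\in U}[v]_T^2,\qquad\mathcal E(v)=\mathcal E(v;R^d).$$

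Summing along chains of cells gives

$$\|v(\cdot+y)-v\|_{L^2(U)}^2\le C(|y|+h)^2\mathcal E(v;U'),\tag{2.1}$$

where $U'$ is the $(|y|+Ch)$-neighbourhood of $U$. As usual, (2.1) yields the Poincaré and Friedrichs inequalities, and local $L^2$ compactness as $h\to0$.

For a cut-off function $\zeta\ge0$, let $\bar\zeta=\max_T\zeta$. Writing $\zeta^2v=\bar\zeta^2v+(\zeta^2-\bar\zeta^2)v$, we get

$$h^{2-d}a_T(v,\zeta^2v)\ge c\bar\zeta^2[v]_T^2-C[\zeta]_T^2\max\nolimits_Tv^2.$$

Summation gives the Caccioppoli inequality

$$\mathcal E(v;B_{r/2})\le Cr^{-2}\int_{B_r}v^2+C\sum_{z_i\in B_r}(v_i(Av)_i)_+\qquad(r\ge Ch).\tag{2.2}$$

Finally, let $0<\lambda<1$, and suppose that

$$|v_o|\le C\Big(\max_{B(z_o,s)}|v|\Big)^{1-\lambda}\Big(s^{-d}\int_{B(z_o,s)}|v|\Big)^\lambda+M_0\tag{2.3}$$

whenever $B(z_o,s)\subset B_r$ and $s\ge Ch$. Then

$$\max_{B_{r/2}}|v|\le C\Big(r^{-d}\int_{B_r}|v|+M_0\Big).\tag{2.4}$$

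Indeed, choose $z_o\in B_r$ maximizing $\operatorname{dist}(z_o,\partial B_r)^d|v_o|$, and let $s$ be half that distance. The maximum in (2.3) is at most $2^d|v_o|$, so $s^d|v_o|\le C(\int_{B_r}|v|+r^dM_0)$. For $s<Ch$ this last inequality is trivial.

## 3. Weak maximum principle

A *super-solution* is a function $Z\in H^1_{\rm loc}$ for which $f=-\operatorname{div}(b\nabla Z)$ is a nonnegative measure. Here $b$ is any symmetric measurable matrix field with the fixed ellipticity bounds supplied by Lemma 3.1. We quote the following classical results [7, Ch. 8], [8, Ch. 3], [10]. A super-solution in $B_{3r}$ satisfies

$$\sup_{B_r}Z_-\le Cr^{-d}\int_{B_{2r}}Z_-,\tag{3.1}$$

$$r^{-d}\int_{B_{2r}}Z+r^{2-d}f(B_r)\le C\inf_{B_r}Z\qquad\text{if }Z\ge0.\tag{3.2}$$

Solutions with $f=0$ satisfy De Giorgi's interior Hölder estimate, and positive solutions on $R^d$ are constant. For measurable functions, suprema, infima and upper limits are essential ones.

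**LEMMA 3.1.** *Consider a sequence of networks with $h\to0$, and functions with $(Au)_i=|Q_i|f_i$ on an open set $U$. Suppose that $u$ is bounded in $L^2_{\rm loc}(U)$ and $f$ in $L^\infty_{\rm loc}(U)$. Along a subsequence, $u\to\bar u\in H^1_{\rm loc}$ in $L^2_{\rm loc}$, $f\to\bar f$ weakly, and $-\operatorname{div}(b\nabla\bar u)=\bar f$. The field $b$ is symmetric, with ellipticity bounds depending only on $d,\Lambda$.*

PROOF. The convergence follows from (2.1) and (2.2). Let $J_T$ be the vector whose components are $a_T(u,y_l)$, where $y_1,\dots,y_d$ are the coordinate functions. Spread $J_T$ and $a_T(u,u)$ uniformly over the set $Q_i$ of the base node, and sum over $T$. This gives densities $J$ and $E$ with $|J|^2\le CE$. We may assume that $J\to\bar J$ weakly in $L^2_{\rm loc}$.

For $\zeta\in C_c^\infty(U)$, Taylor's formula gives

$$a_T(u,\zeta)=J_T\cdot\nabla\zeta(z_T)+O(h^d[u]_T),$$

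$$a_T(u,\zeta u)=\zeta(z_T)a_T(u,u)+u(z_T)J_T\cdot\nabla\zeta(z_T)+O\big(h^{d-1}[u]_T^2+h^d|u(z_T)|[u]_T\big).$$

The sums of the remainders are $O(h)$. The first formula shows that $-\operatorname{div}\bar J=\bar f$. The second then shows that

$$\lim\int\zeta E=\int\bar f\zeta\bar u-\int\bar u\,\bar J\cdot\nabla\zeta=\int\zeta\,\bar J\cdot\nabla\bar u.$$

Apply weak lower semicontinuity to $J$ and to the difference quotients of $u$ with increment $h$. We obtain $\bar J\cdot\nabla\bar u\ge c(|\bar J|^2+|\nabla\bar u|^2)$ almost everywhere. Now define $b$ by (1.4). □

**LEMMA 3.2.** *Let $r\ge h$ and $|(Au)_i|\le M|Q_i|$ in $B_r$. Put $M'=r^{-d}\int_{B_r}|u|+r^2M$. For nodes in $B_{r/2}$,*

$$|u_i|\le CM',\qquad|u_i-u_j|\le CM'\Big(\frac{|z_i-z_j|+h}{r}\Big)^\alpha.$$

PROOF. For a ball $B(y,s)\subset B_r$, let $\omega(s)=\min_{k\in R}\big(s^{-d}\int_{B(y,s)}(u-k)^2\big)^{1/2}$. By De Giorgi's estimate, there is $\theta\le1/2$ such that the continuous solutions with $f=0$ satisfy $\omega(\theta s)\le\omega(s)/4$. We claim that, for some $L$,

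$$\omega(\theta s)\le\tfrac12\omega(s)+Ls^2M\qquad(s\ge Lh).$$

Otherwise take counterexamples with $L\to\infty$, subtract the optimal constant, and normalize $s=\omega(s)=1$. Then $h\to0$ and $M\to0$, and Lemma 3.1 gives a contradiction.

Iterate the claim down to the scale $Lh$, where $\omega$ controls the nodal oscillation, and sum the differences of the means over successive balls. This proves both bounds with the $L^2$ mean of $u$ in place of the $L^1$ mean. The implication from (2.3) to (2.4), with $\lambda=1/2$, and a covering argument give the stated form. □

**LEMMA 3.3.** *There is $R=R(d,\Lambda)$ with the following property. Let $h=1$, let $I$ be a finite set of nodes, and let $o$ be a node. Put $V=R^{-3}$ outside $I$ and $V=0$ on $I$, and let $\rho_i=R^{-3}\exp(-|z_i-z_o|/R^2)$. The square summable solution of $(A^*+V)G=\rho$ satisfies*

$$G>0,\qquad[G]_T\le\frac{\min_TG}{3\Lambda^2},\qquad\sum_iV_iG_i=\sum_i\rho_i.$$

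PROOF. First consider any equation $(A^*+V)G=\rho$ with $0\le V\le R^{-3}$ and $0<\rho_i\le\exp(|z_i-z_j|/R^2)\rho_j$. Suppose that

$$\rho\le R^{-2}G,\qquad G_i\le2G_j\quad\text{whenever }|z_i-z_j|\le R.\tag{3.3}$$

We claim that, for large $R\ge\Lambda$, (3.3) then holds with $R^{-2}/2$ in place of $R^{-2}$, and with $1+1/(3\Lambda^2)$ in place of $2$.

If not, take counterexamples with $R\to\infty$. Move an offending node to the origin, divide lengths by $R$, and divide $G$ and $\rho$ by the value of $G$ at that node. By (3.3), the functions $G$ are locally bounded above and below. Along a subsequence, $R^2\rho$ tends locally uniformly to a constant $\rho_\infty\geq0$, and $R^2VG\to0$. By Lemmas 3.1 and 3.2, $G$ converges locally uniformly to a positive function $\bar G$ with

$$\bar G(0)=1,\qquad\rho_\infty\le-\operatorname{div}(b\nabla\bar G)\le\Lambda\rho_\infty\quad\text{on }R^d.$$

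Letting $r\to\infty$ in (3.2) gives $\rho_\infty=0$. Hence $\bar G=1$, which is a contradiction.

Return to the data of the lemma. For $0\le s\le1$ put

$$V^s=sR^{-3}+(1-s)V,\qquad\rho^s=\max(sR^{-3},\rho),\qquad G^s=s+(A^*+V^s)^{-1}(\rho^s-sV^s).$$

The operators $A^*+V^s$ are bounded and uniformly coercive on square summable functions. So $G^s$ is continuous in $s$ in the max-norm, and $(A^*+V^s)G^s=\rho^s$. Condition (3.3) holds for $G^1=1$ and is closed in $s$. Where it holds with $s>0$, we have $\inf G^s>0$, so the claim shows that it also holds nearby. Hence it holds at $s=0$, and the claim gives the first two assertions.

Finally, test the equation with $\zeta_i=\exp(-\varepsilon|z_i-z_o|)$. This gives $|\sum\zeta VG-\sum\zeta\rho|\le C\varepsilon\sum\zeta G$. Since $I$ is finite, $\sum\zeta G$ stays bounded as $\varepsilon\to0$. The last assertion follows. □

**LEMMA 3.4.** *Let $v$ have finite support and be dissipative, with matrix $A$, on a finite set $I$. For every node $o$ there is a probability vector $p$, supported outside $I$, such that*

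$$v_o^2\le C_1^2\sum_jp_jv_j^2,\tag{3.4}$$

*where $C_1=C_1(d,\Lambda)\ge1$. Put $V=R^{-3}h^{d-2}$ outside $I$ and $V=0$ on $I$. If $f$ is constant outside a bounded set, then $(A+V)u=Vf$ has a bounded solution with*

$$\mathcal E(u-f)+h^{-2}\int_{R^d\setminus I}(u-f)^2\le C\mathcal E(f),\qquad\sum_jp_jf_j\le C\sum_ie^{-c|z_i-z_o|/h}|u_i|.\tag{3.5}$$

PROOF. Rescale to $h=1$, take $G$ from Lemma 3.3, and put $p=VG/\sum\rho_i$. Let $W=\sum_T(\min_TG)a_T(v,v)$. Lemma 1.4, dissipativity and Young's inequality give

$$a(v^2,G)+W\le2a(v,Gv)\le2\sum_{j\notin I}G_j|v_j||(Av)_j|\le W+C\sum_{j\notin I}G_jv_j^2.$$

Since $a(v^2,G)=\sum(\rho-VG)v^2$, this proves (3.4).

Let $u-f$ be the square summable solution of $(A+V)(u-f)=-Af$. Testing with $u-f$ gives the first part of (3.5). Testing $(A+V)u=Vf$ with the summable function $G$ gives $\sum VGf=\sum\rho u$, and hence the second part. □

In particular, (E1), (E2) and (3.4) give

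$$\|e^t\|_\infty\le C_1\|e^{t-1}\|_\infty.\tag{3.6}$$

**COROLLARY 3.5.** *If $v$ is dissipative on $B_r$, then $\max_{B_{r/2}}|v|\le Cr^{-d}\int_{B_r}|v|$.*

PROOF. We verify (2.3). Rescale its ball to $B_1$, so that $h$ is small, and let $M=\max_{B_1}|v|$. Take a cut-off $\zeta$ equal to $1$ on $B_{1/4}$ and supported in $B_{1/3}$. Apply Lemma 3.4 to $\zeta v$, with $I$ the nodes in $B_{1/8}$ and $f=(\zeta v)^2$.

By (2.2), $\mathcal E(f)\le CM^2\int_{B_1}v^2$. By (3.5) and (2.1), $\|u\|_{L^2(R^d)}^2$ obeys the same bound. We have $|u|\le C\|u\|_{L^2}$ on $B_{1/16}$ by Lemma 3.2, and $|u|\le Ch^{-d/2}\|u\|_{L^2}$ everywhere. Therefore

$$v_o^2\le C\|u\|_{L^2}\le CM^{3/2}\Big(\int_{B_1}|v|\Big)^{1/2},$$

which is (2.3) with $\lambda=1/4$. □

## 4. Limits of super-solutions

**DEFINITION 4.1.** The class $\mathcal S(U)$ consists of the functions which, on every open set with compact closure in $U$, are $L^1$ limits of super-solutions. The coefficients may vary along the approximating sequence.

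This class is invariant under adding constants. Inequality (3.1) passes to the limit. It also shows that, if $Z\ge k$ on an open set, then the approximants are at least $k-o(1)$ on its compact subsets. Hence (3.2), without the term containing $f$, holds for nonnegative $Z\in\mathcal S(B_{4r})$.

**LEMMA 4.2.**

*(1) Let $U$ be open and connected, let $X\subset U$ be compact, and let $Z\in\mathcal S(U)$. Then*

$$\inf_XZ\ge c_{X,U}\int_X|Z|-C_{X,U}\int_UZ_-.$$

*(2) Let $Z\in\mathcal S(B_{4s})$ and $-M\le Z\le0$. If $Z$ vanishes on a ball of radius $\sigma s$ in $B_{2s}$, then $Z\ge-(1-c)M$ on $B_s$.*

*(3) Let $O=O_t$ and $r\le1$, and let the centre of $B_r$ be within distance $\theta r$ of $R^d\setminus O$, where $0<\theta<1$. Let $Z$ be bounded below on $B_r$ and belong to $\mathcal S(O\cap B_r)$. Suppose that $Z_-\le M_0$ on $B_r\setminus O$, and that $\limsup Z_-\le M_0$ at every point of $B_r\cap\partial O$. Then*

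$$\sup_{B_{\theta r}}Z_-\le M_0+C\theta^\alpha\sup_{B_r}Z_-.$$

PROOF. For (1), inequality (3.1) gives $Z\ge-k$ on a connected neighbourhood of $X$, where $k=C_{X,U}\int_UZ_-$. Apply (3.2) to $Z+k$ along chains of balls. For (2), apply (3.2) to $Z+M$.

For (3), fix $\varepsilon>0$. We have $Z\ge-M_0-\varepsilon$ near $\partial O\cap\overline B_{3r/4}$. Let $Z_j$ be super-solutions approximating $Z$ on the part of $O\cap B_{3r/4}$ outside a much thinner neighbourhood of $\partial O$. By (3.1), for large $j$ the function $\min(Z_j+M_0+2\varepsilon,0)$ vanishes on a layer along $\partial O$ in $B_{r/2}$. It therefore extends by zero across that layer to a super-solution in $B_{r/2}$.

The extension vanishes outside $O$ and is at least $-\sup_{B_r}Z_--o(1)$. Apply (2) at the radii $s=4^l\theta r\le r/8$. Then let $j\to\infty$ and $\varepsilon\to0$. □

The next lemma is linear in the gap $Z$. This matters because $Z$ may be much smaller than $w$ and $v^2$.

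**LEMMA 4.3.** *Let $v$ be dissipative, with matrix $A$, on a bounded open set $U$, and let $Aw\ge0$ on $U$. Put*

$$Z=w-v^2,\qquad Y=\int_U|Z|+h^3\mathcal E(v;U).$$

*(1) If $X\subset U$ is compact and $h$ is small, depending on $X,U$, then*

$$\mathcal E(v;X)+\sum_{z_i\in X}(Aw)_i\le C_{X,U}Y.$$

*(2) If $Y$ stays bounded along a sequence with $h\to0$, then a subsequence of the functions $Z$ converges in $L^1_{\rm loc}(U)$ to a member of $\mathcal S(U)$.*

PROOF. On $U$ put

$$q_i=(Aw)_i-2v_i(Av)_i\ge0,\qquad\nu_i=q_i+2\sum_{z_T=z_i}a_T(v,v),$$

and regard $\nu$ as a measure. For $g$ supported in $U$,

$$a(Z,g)=\sum_iq_ig_i+\sum_T\Gamma_T(v,g).\tag{4.1}$$

*Approximation.* Let $U'\subset U$ be open, and suppose that $\nu(U')$ and $\int_{U'}|Z|$ stay bounded as $h\to0$. Let $\Phi(g)$ be the right side of (4.1), with both sums restricted to nodes and base nodes in $U'$. Fix $\varepsilon\in(0,1)$. Spread each $\nu_i$, $z_i\in U'$, uniformly over those $Q_j$ with $|z_j-z_i|<\varepsilon$. This gives a bounded density $f_\varepsilon\ge0$.

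Take a ball $B$ whose concentric half contains the $1$-neighbourhood of $U'$. Define $\psi$, supported in $B$, by

$$a(\psi,g)=\Phi(g)-\int f_\varepsilon g\qquad\text{for all }g\text{ supported in }B.$$

Choose $g$ supported in $B$ with $(A^*g)_i=|Q_i|\operatorname{sign}\psi_i$ there. The Friedrichs inequality and Lemma 3.2 give $|g_i-g_j|\le C_U(|z_i-z_j|+h)^\alpha$ on the half ball. By Lemma 1.4, for small $h$,

$$\int|\psi|=a(\psi,g)\le C_U\varepsilon^\alpha\nu(U').\tag{4.2}$$

On compact subsets of $U'$ we have $(A(Z-\psi))_i=|Q_i|(f_\varepsilon)_i$ for small $h$. By Lemmas 3.2 and 3.1, a subsequence of $Z-\psi$ converges to a super-solution $Z_\varepsilon$. Take $\varepsilon=1/j$ and a diagonal subsequence. By (4.2), $Z$ converges in $L^1_{\rm loc}(U')$, and its limit is also the limit of $Z_\varepsilon$.

*A bound for $\nu$.* For every $\eta>0$ there is $L\ge\Lambda$ such that

$$\nu(B_{r/2})\le\eta\,\nu(B_r)+Lr^{-2}\int_{B_r}|Z|\qquad(B_r\subset U,\ r\ge Lh).\tag{4.3}$$

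Otherwise, after rescaling, we obtain a sequence with $r=1$, $h\to0$, $\nu(B_1)=1$, $\nu(B_{1/2})\ge\eta$ and $\int_{B_1}|Z|\to0$. The super-solutions just constructed then have $\|Z_\varepsilon\|_{L^1(B_1)}\le C\varepsilon^\alpha$. For small $\varepsilon$, their right sides have mass at least $\eta$ in $B_{3/4}$. But (3.1) and (3.2) bound this mass by $C\|Z_\varepsilon\|_{L^1(B_1)}$, a contradiction.

Let $\Sigma$ be the supremum of $r^3\nu(B_r)$ over all balls with $B_{4r}\subset U$ and $r\ge Lh$. If $r\ge2Lh$, cover $B_r$ by a bounded number of balls of radius $r/4$ centred in it, and apply (4.3). With $\eta$ small and fixed, this gives $r^3\nu(B_r)\le\Sigma/2+C_UY$.

If $r<2Lh$, we use $q_i\le|(AZ)_i|+C\sum_{T\ni z_i}a_T(v,v)$, which follows from (4.1). It gives $r^3\nu(B_r)\le CY$. Thus $\Sigma\le C_UY$, and $\nu(X)\le C_{X,U}Y$. This proves (1), and the approximation argument then proves (2). □

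**LEMMA 4.4.** *Let $O$, $B_r$ and $\theta$ be as in Lemma 4.2(3), and let $v$ be dissipative on $O\cap B_r$. If $h/r$ is small, depending on $\theta$, then*

$$\max_{B_{\theta r}}|v|\le C_1\max_{B_r\setminus O}|v|+C\theta^\alpha\max_{B_r}|v|.$$

PROOF. We may take $\theta$ small, rescale to $r=1$, and set $v=0$ outside $B_1$. Use Lemma 3.4 with $I$ the nodes in $O\cap B_{1/2}$. Let $f$ be a Lipschitz function with values in $[0,1]$, equal to $0$ on $B_{1/4}$ and to $1$ outside $B_{1/2}$. For $z_o\in B_\theta$,

$$v_o^2\le C_1^2\max_{B_1\setminus O}v^2+C_1^2\Big(\max_{B_1}v^2\Big)\sum_jp_jf_j.$$

It suffices to show that the last sum has upper limit at most $C\theta^\alpha$ along every sequence with $h\to0$.

The function $u$ in (3.5) satisfies $\|u-f\|_{L^2}\le C$ and $\int_{B_{1/4}\setminus O}u^2\le Ch^2$. It is dissipative on $B_{1/4}$, because $Au=-Vu$ there. Apply Corollary 3.5, (2.2) and Lemma 4.3 with $w=0$. A subsequence of $-u^2$ converges to a member of $\mathcal S(B_{1/8})$ with values in $[-C,0]$.

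For each of the finitely many radii $s=4^l\theta\le1/32$, there is a ball of radius $\sigma s$ in $B_{2s}\setminus O$. After a further extraction these balls converge, and the limit function vanishes on the limit balls. Lemma 4.2(2) bounds its modulus by $C\theta^\alpha$ on $B_{4\theta}$. Corollary 3.5 then gives $\limsup\max_{B_{2\theta}}u^2\le C\theta^\alpha$.

In the second part of (3.5), the nodes outside $B_{2\theta}$ contribute $o(1)$, since $|u|\le Ch^{-d/2}$. The assertion follows with a smaller $\alpha$. □

## 5. Max-norm bound

A *step* is a pair $P=(t,D)$, where $D\in\mathcal D$ has colour $t$ modulo $m$. Its *parents* are the steps $(s,D')$ with $t-2m\le s<t$ and $D'\cap D\ne\emptyset$. Put

$$\delta(P)=\max_D|e^t-e^{t-1}|,$$

and let $\Delta(P)$ be the largest value of $\delta$ among $P$ and its parents.

The first lemma says that, near any point, the iterate is close to a recent local solution whose subdomain contains that point well inside.

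**LEMMA 5.1.** *Let $\eta>0$, and let $\theta\le1/2$ be small enough, depending on $\eta$. Put $\tau=\theta^{m^2}\sigma/2$. For every point $y$ and every $t\ge m$, there are $s\in(t-m,t]$ and $r\in[\tau,\sigma]$ with*

$$B(y,2r)\subset O_s,\qquad\operatorname{dist}(y,R^d\setminus O_l)\le\theta^{l-s}r\quad(s<l\le t).\tag{5.1}$$

*Whenever (5.1) holds with $t-s<m$ and $r\le\sigma$, and $h/r$ is small depending on $\theta$, we have*

$$\max_{s\le l\le t}\ \max_{B(y,\theta^mr)}|e^l-e^s|\le\eta\max_{s<l\le t}\ \max_{B(y,r)}|e^l-e^{l-1}|.\tag{5.2}$$

PROOF. One of the $m$ distances $\operatorname{dist}(y,R^d\setminus O_l)$, $t-m<l\le t$, is at least $2\sigma$. Hence one of the $m$ intervals $(\theta^{m(j+1)}\sigma,\theta^{mj}\sigma]$, $0\le j<m$, contains none of them. Let $2r$ be its right endpoint, and let $s$ be the last index whose distance exceeds $2r$. The later distances are at most $2\theta^mr\le\theta^{m-1}r$. This gives (5.1).

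By (E3), $e^l-e^s$ is dissipative on $O_l\cap B(y,r)$. Outside $O_l$ it equals $e^{l-1}-e^s$. Apply Lemma 4.4 with radius $\theta^{l-s-1}r$, successively for $l=s+1,\dots,t$. We obtain (5.2) with $Cm^2C_1^m\theta^\alpha$ in place of $\eta$. □

Call $(s,D')$ *visible* from $(t,D)$ if $s<t$ and some point of $\partial D\cap D'$ belongs to none of $O_{s+1},\dots,O_t$. In that case $t-s<m$, so $(s,D')$ is a parent.

**LEMMA 5.2.** *Every parent of a step can be reached from it by at most $2m$ passages to a visible step.*

PROOF. Let $(s,D')$ be a parent of $(t,D)$, and first let $t-s<m$. The connected set $D'$ meets $D$ and is not contained in it. So it contains a point $y\in\partial D$, and $y\notin O_t$. The last step before time $t$ whose subdomain contains $y$ is visible from $(t,D)$. Its time is at least $s$, and its subdomain meets $D'$. If it is not $(s,D')$, repeat the argument from that step.

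To reach $(t-m,D)$, pass through a step at an intermediate time whose subdomain meets $D$. To reach a parent with $s<t-m$, pass through $(t-m,D)$. Time decreases at each passage, which bounds their number. □

**LEMMA 5.3.** *There is a constant $S\ge1$ such that the following holds for small $h$. Suppose that $\|e^s\|_\infty\le S$ for $t-m\le s<t$, and that $\int_D(e^s)^2\le\int_D2$ for all steps $(s,D)$ with $t-m<s\le t$. Then $\|e^t\|_\infty\le S/2$.*

PROOF. By (3.6), all corrections involved are at most $2C_1S$. Apply Lemma 5.1 at a node $z_i$, with $\eta=1/(8C_1)$. Then $|e_i^t|\le|e_i^s|+S/4$, where $B(z_i,2\tau)\subset O_s$. Corollary 3.5 bounds $|e_i^s|$ by a constant independent of $S$. Take $S$ at least four times that constant. □

Let $w$ be a nodal weight with $1\le w\le2$, and put $Z^t=w-(e^t)^2$. Choose a closed ball $X_D\subset D$ in each member, periodically. For $P=(t,D)$ define

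$$\mu(P)=\int_{X_D}|Z^t|,\qquad N(P)=\int_D|Z^t|+h^3\mathcal E(e^t;D)+\delta(P).$$

For $\lambda\in\{1,2\}$ and $t>2m$, call $P$ *$\lambda$-good* if

$$\int_DZ_-^t\le\lambda\kappa\mu(P),\qquad N(P)\le2\lambda C_3\mu(P),\qquad\mu(P')\le2\lambda C_2\mu(P)\quad\text{for all parents }P'.\tag{5.3}$$

The constants $\kappa\le1/4$ and $C_2,C_3\ge1$ are fixed in the next proof. The first inequality implies $\int_DZ^t\ge0$, and hence the integral hypothesis of Lemma 5.3.

Call $P$ *trivial* if $|e^t|,|e^{t-1}|\le1/2$ within distance $1$ of $D$, and $\|e^s\|_\infty\le S$ for $t-2m\le s<t$. For small $h$, such a step has $Z^t\ge3/4$ on $D$, $\mu(P)\ge c$, $N(P)\le C$ and $\mu(P')\le C$. We take $C_2,C_3$ large enough that trivial steps are $1$-good.

**LEMMA 5.4.** *There are constants $C_2,\kappa,C_3,h_0$ and an integer $q>2m$, depending only on $d,\Lambda,\mathcal D$, with the following property. Let $h\le h_0$, and let $P_0=(t_0,D_0)$ be a step with $t_0>2q$. Suppose that:*

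- *$A^sw\ge0$ within distance $q$ of $D_0$, for all $s$;*
- *for $t_0-q\le s<t_0$, all steps at time $s$ are $2$-good and $\|e^s\|_\infty\le S$.*

*Then $P_0$ is $1$-good.*

PROOF. The constant $C_2$ comes from part (c) below and does not depend on $\kappa$ or $C_3$. Once it is fixed, part (b) determines $\kappa$ and part (d) determines $C_3$.

Suppose that the assertion fails along a sequence with $h\to0$ and $q\to\infty$. By periodicity, we may shift space and time so that $P_0$ is fixed. Let

$$\varepsilon=N(P_0)+\max\{\mu(P'):P'\text{ is a parent of }P_0\}.$$

Then $\varepsilon>0$, since otherwise $P_0$ is $1$-good. By (3.6), all errors that occur below are bounded by $C_1S$.

*(a) Passage to the limit.* Each fixed ancestor of $P_0$ is eventually $2$-good. An ancestor $P$ of generation $j$ therefore satisfies

$$N(P)\le4C_3(4C_2)^j\varepsilon.\tag{5.4}$$

From now on, $P=(t,D)$ denotes $P_0$ or any of its ancestors. Apply Lemma 4.3 to $w/\varepsilon$ and $e^t/\sqrt\varepsilon$, and take a diagonal subsequence. Then

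$$Z^t/\varepsilon\to\bar Z^t\in\mathcal S(D)\quad\text{in }L^1_{\rm loc}(D).$$

We may also assume that $\mu,\delta,\Delta,N$, divided by $\varepsilon$, converge to $\bar\mu,\bar\delta,\bar\Delta,\bar N$.

Every point of $D$ lies at depth at least $2\sigma$ in the subdomain of some parent $(s,D')$ with $s\ge t-m$. On the $\sigma$-neighbourhood of $D$,

$$|e^t-e^s|\le m\Delta(P),\qquad|Z^t-Z^s|\le C\Delta(P).\tag{5.5}$$

Thus $Z^t/\varepsilon$ is equi-integrable on $D$, so the convergence holds in $L^1(D)$. By (3.1), $\bar Z^t$ is bounded below on $D$. Also, (5.5) and Lemma 4.3(1) give

$$\mathcal E(e^t;D)\le C\max_{P'}N(P')+Ch^{-2}\Delta(P)^2,$$

where $P'$ runs over the parents. Since $\Delta(P)\le2C_1S$, it follows that $h^3\mathcal E(e^t;D)/\varepsilon\to0$. Hence

$$\bar N(P)=\int_D|\bar Z^t|+\bar\delta(P).\tag{5.6}$$

For $t-m\le l\le t$, each value of $Z^l$ in the $\sigma$-neighbourhood of $D$ was last written by $P$ or by a parent. So the limits $\bar Z^l$ are defined almost everywhere in that neighbourhood.

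Apply Lemma 5.1 at a node of $D$ whose distance from $\partial D$ is less than $2\tau$. There $s<t$, so $|e^t-e^{t-1}|\le2\eta\Delta(P)$. Since $\eta$ is arbitrary,

$$\bar Z^t-\bar Z^{t-1}\to0\quad\text{uniformly on approaching }\partial D.\tag{5.7}$$

We may therefore repeat the iteration in the proof of (5.2), using Lemma 4.2(3) in place of Lemma 4.4. Let $\theta$ be small, depending only on $\eta$. If $y\in\overline D$, if (5.1) holds with $t-s<m$ and $r\le\sigma$, and if $\bar Z^s\ge k$ on $B(y,r)$ for a constant $k$, then

$$\sup_{B(y,\theta^mr)}(\bar Z^t-k)_-\le\eta\max_{s\le l\le t}\ \sup_{B(y,r)}(\bar Z^l-k)_-.\tag{5.8}$$

*(b) The limits are nonnegative.* Take $\eta=1/(32C_2)$, and fix the corresponding $\theta$ and $\tau$. If $P\ne P_0$, then $\int_D\bar Z_-^t\le2\kappa\bar\mu(P)$. By Lemma 4.2(1), we can choose $\kappa$ so small that this forces $\bar Z^t\ge0$ at depth at least $\tau$ in $D$.

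Put $\Theta(P)=\sup_D\bar Z_-^t$. By (5.5), $\Theta(P)\le C\bar\Delta(P)$. For $P\ne P_0$, Lemma 5.1 and (5.8) with $k=0$ give

$$\Theta(P)\le\eta\max\Big(\Theta(P),\ \max_{P'}\Theta(P')\Big).$$

So $\Theta(P)\le\eta\max_{P'}\Theta(P')$. Iterate this inequality and use (5.4). Since $4C_2\eta<1$, we get $\Theta(P)=0$ for all $P\ne P_0$.

By (5.7), $\bar Z_-^{t_0}$ now tends to zero at $\partial D_0$. If $\Theta(P_0)>0$, then the nonnegative function $\bar Z^{t_0}+\Theta(P_0)$ has infimum zero on a compact subset of $D_0$. By Lemma 4.2(1) it vanishes identically, which contradicts its boundary behaviour. Thus all the limits are nonnegative. In particular,

$$c_X\bar\mu(P)\le\inf_X\bar Z^t,\qquad\int_X\bar Z^t\le C_X\bar\mu(P)\qquad(X\subset D\text{ compact}).\tag{5.9}$$

*(c) A step inherits the gap of its parents.* Let $P'=(s,D')$ be visible from $P$ through the point $y$. Fix $r\le\sigma$ with $B(y,2r)\subset D'$. Up to translation there are finitely many visible pairs, so we can fix these choices once and for all. Condition (5.1) holds for every $\theta$.

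By (5.9), $\bar Z^s\ge k:=c\bar\mu(P')$ on $B(y,r)$. By (b), $(\bar Z^l-k)_-\le k$ there. Hence (5.8), with $\eta=1/2$, gives $\bar Z^t\ge k/2$ on a fixed ball about $y$. This ball meets $D$, so (5.9) gives $\bar\mu(P)\ge c\bar\mu(P')$. By Lemma 5.2,

$$\bar\mu(P')\le C_2\bar\mu(P)\quad\text{for every parent }P',\tag{5.10}$$

where $C_2$ depends only on $d,\Lambda,\mathcal D$.

*(d) The gap controls the corrections.* For each term of the sequence, choose $\chi(P)\in\{-1,1\}$ so that $\chi(P)e^t\ge0$ on at least half of $X_D$, by volume. Since $w\ge1$, considering the cases $|e^t|\ge1/2$ and $|e^t|<1/2$ gives

$$|e^t-\chi(P)\sqrt w|\le3|Z^t|+4(\chi(P)e^t)_-^2.$$

Let $X\subset D$ be compact. By the Poincaré inequality, the integral over $X$ of the last term is at most $C_X\mathcal E(e^t;X')$, for a larger compact set $X'\subset D$. Apply Lemma 4.3(1) on a neighbourhood of $X'$ with compact closure in $D$, and then use (5.9). We obtain

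$$\limsup\ \varepsilon^{-1}\int_X|e^t-\chi(P)\sqrt w|\le C_X\bar\mu(P).\tag{5.11}$$

Let $P'=(s,D')$ be visible from $P$ through $y$. By (5.2) with $\eta=1/(2C_1S)$, we have $|e^t-e^s|\le1$ near $y$, and hence on a fixed closed ball in $D\cap D'$. On this ball,

$$\tfrac12|\chi(P)-\chi(P')|\le|e^t-\chi(P)\sqrt w|+|e^s-\chi(P')\sqrt w|.$$

Integrating, and using (5.10), (5.11) and Lemma 5.2, we find

$$\limsup\ \varepsilon^{-1}|\chi(P)-\chi(P')|\le C\bar\mu(P)\quad\text{for every parent }P'.\tag{5.12}$$

Now apply Lemma 5.1 at a node $z_i\in D$, at both times $t$ and $t-1$, with $\eta=1/(32C_2)$. It gives

$$|e_i^t-e_i^{t-1}|\le2\eta\Delta(P)+|e_i^s-e_i^{s'}|.$$

Here $s,s'$ are the times of two steps, among $P$ and its parents, whose subdomains both contain $B(z_i,2\tau)$. By (E3) and Corollary 3.5, the last term is at most $C\int_{B(z_i,\tau)}|e^s-e^{s'}|$. So (5.10)–(5.12) give $\bar\delta(P)\le2\eta\bar\Delta(P)+C\bar\mu(P)$, and therefore

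$$\bar\delta(P)\le\frac1{8C_2}\max_{P'}\bar\delta(P')+C\bar\mu(P).$$

Iterate this inequality. The remainder tends to zero by (5.4), and the other terms are bounded by a geometric series by (5.10). Thus $\bar\delta(P)\le C\bar\mu(P)$, with $C$ independent of $\kappa$ and $C_3$. Together with (5.5), (5.6), (5.9) and (5.10), this gives

$$\bar N(P)\le C_3\bar\mu(P),\tag{5.13}$$

which determines $C_3$.

*(e) Conclusion.* The definition of $\varepsilon$, (5.10) and (5.13) imply $1\le(C_2+C_3)\bar\mu(P_0)$. So $\bar\mu(P_0)>0$. By (b), (5.10) and (5.13), the three inequalities (5.3) with $\lambda=1$ are strict in the limit. Hence $P_0$ is eventually $1$-good, a contradiction. □

**THEOREM 5.5.** *Let $F$ be given by (1.2) and (1.3), on a quasi-uniform mesh as in Section 1. Let $\mathcal D$ be a coloured periodic cover as in Section 2. There are constants $K,C,c>0$, depending only on $d$, $\Lambda_0$, the degree and $\mathcal D$, with the following property. If $H\ge Kh$, then for every $x^0\in R^n$ the iterates of Algorithm MS satisfy*

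$$\|x^k-x^*\|_\infty\le C\gamma^k\|x^0-x^*\|_\infty\qquad(k=0,1,2,\dots),$$

*where $\gamma=1-e^{-C\ell}$ and $\ell=1+\operatorname{diam}\Omega/H$. If $\mathbf a(y,\xi)$ is linear in $\xi$, the bound holds with $\gamma=1-c\ell^{-2}$.*

PROOF. We keep the scaling $H=1$, and take $K$ so large that all the preceding smallness conditions on $h$ hold. By (3.6), we may assume that $e^0\ne0$.

*The weight.* In the general case take $w=1$, so that $A^tw=0$.

In the linear case all $A^t$ equal one matrix $A$. Take a ball $B_r$, with $1\le r\le C\ell$, which contains the $q$-neighbourhood of every member of $\mathcal D$ within distance $1$ of $\Omega$. Let $u$ be supported in $B_{4r}$, with $(Au)_i=r^{-2}|Q_i|$ there. The Friedrichs inequality and Lemma 3.2 give $|u|\le C_4$ on $B_{2r}$. Put $w=3/2+u/(2C_4)$ on $B_{2r}$, and $w=3/2$ elsewhere. Then $1\le w\le2$ and

$$(Aw)_i\ge c\ell^{-2}|Q_i|\quad\text{on }B_r.\tag{5.14}$$

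*Stability.* Call the sequence $(e^t)$ *admissible* at a time $t_*\ge2q$ if, for $t_*-q<s\le t_*$, all steps at time $s$ are $2$-good and $\|e^s\|_\infty\le S$. In that case every step at time $t_*+1$ is $1$-good. Indeed, Lemma 5.4 applies to the members within distance $1$ of $\Omega$, and the other steps are trivial. Lemma 5.3 then gives $\|e^{t_*+1}\|_\infty\le S/2$. By induction, both conclusions hold at all later times.

Multiply the errors by a constant so that $\|e^0\|_\infty=C_1^{-2q}/2$. By (3.6), the steps with $2m<t\le2q$ are trivial. So the sequence is admissible at time $2q$.

*A lower bound for the gap.* Suppose that the sequence is admissible at $t_*$. We claim that $\mu(P)\ge\omega$ for all steps later than $t_*+t_1$, where

$$(\omega,t_1)=(e^{-C\ell},\lceil C\ell\rceil)\ \text{ in general},\qquad(\omega,t_1)=(c\ell^{-2},0)\ \text{ in the linear case}.$$

Steps whose subdomains are farther than $1$ from $\Omega$ have $\mu\ge c$. Any other step reaches one of these through at most $C\ell$ generations of parents. The third inequality of (5.3) then proves the claim in general. In the linear case, (5.14), Lemma 4.3(1) and the second inequality of (5.3) give, for the remaining steps,

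$$c\ell^{-2}\le\sum_{z_i\in X_D}(Aw)_i\le CN(P)\le C\mu(P).$$

*Decay.* Replace all $e^t$ by $(1+c_0\omega)e^t$, where $c_0$ is a small constant. For $t>t_*$, this changes $Z^t$ by at most $Cc_0\omega$ pointwise. It multiplies $\delta$ and $\mathcal E$ by at most $(1+c_0\omega)^2$. Since $\mu\ge\omega$, the steps later than $t_*+t_1+q$, which were $1$-good, remain $2$-good if $c_0$ is small enough. The errors at those times remain at most $S$. So the enlarged sequence is admissible at $t_*+t_1+2q$.

Repeating this argument $j$ times gives

$$\|e^t\|_\infty\le S(1+c_0\omega)^{-j}\qquad\text{for }t>2q+j(t_1+2q).$$

Also $\|e^t\|_\infty\le S$ for all $t$. Undoing the normalization proves the bound with $\gamma=(1+c_0\omega)^{-m/(t_1+2q)}$. After adjusting $C$ and $c$, this is at most the stated factor in each case. □

**REMARK 5.6.** Some condition on the overlap is necessary. Take linear elements on a planar mesh with two interior nodes lying in a common triangle $T$. Let $\mathbf a(y,\xi)=\xi+\lambda\mathbf 1_T(y)\xi^\perp$, where $\xi^\perp$ is $\xi$ rotated through a right angle, and let $\beta=0$ and $\phi<0$. Then $x^*=0$.

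If $(a_{ij})$ is the stiffness matrix of the Laplacian, the skew term adds $\pm\lambda/2$ to its off-diagonal entries. With one node in each subdomain, a sweep near $x^*$ multiplies the error at the second node by $(a_{12}^2-\lambda^2/4)/(a_{11}a_{22})$. For large $\lambda$, the solution is therefore an unstable fixed point.

**REMARK 5.7.** The constant $K$ comes from compactness arguments and is not explicit. We have not determined whether the factor $1-c\ell^{-2}$ also holds for nonlinear principal parts.
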